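# ON THE LIMITS OF PIECEWISE SMOOTHNESS FOR THE DUAL GAP FUNCTION OF JOINTLY CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harms, Hoheisel, and Kanzow reformulated a class of generalized Nash equilibrium problems as the unconstrained minimization of a dual gap function. They proved that its gradient is piecewise smooth if a constant rank condition holds both for the feasible set and for the graph of the strategy mapping. We show how much of this result survives without the condition on the graph, for convex $C^2$ costs and shared convex $C^2$ constraints with linearly independent active gradients. For two players, the condition is automatic. For one constraint with positive definite Hessian, it is necessary and sufficient for piecewise smoothness near all dual solutions, and it can fail as soon as there are three players. With $C^\infty$ data, the gradient is then still strongly semismooth at every dual solution. For three players and two constraints, piecewise smoothness fails at a dual solution on an open set of games. We also construct such a game with $C^\infty$ data where the gradient is not semismooth, and where the undamped Newton method has attracting cycles in every neighborhood of the unique solution.

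**Key Words:** Generalized Nash equilibrium, shared constraints, dual gap function, constant rank constraint qualification, $PC^1$ function, semismoothness, Newton's method.

## 1 Introduction

This paper studies second-order properties of a merit function for the generalized Nash equilibrium problem (GNEP). We consider the jointly convex case, where all players share one convex feasible set $X$; see [5] for a survey and Section 3 for the definitions.

Building on an idea of Dietrich [3], Harms, Hoheisel, and Kanzow [8] wrote the regularized Nikaido-Isoda gap function as a difference of convex functions and passed to its Toland-Singer dual; see also [7]. The resulting *dual gap function* $d_\alpha^*$ is nonnegative and has a Lipschitz gradient. Its zeros, which we call *dual solutions*, yield equilibria. By [8, Theorem 4.4], $\nabla d_\alpha^*$ is piecewise smooth ($PC^1$) if the constant rank constraint qualification (CRCQ) holds for the feasible set and for the graph of the strategy mapping $\Omega$. That paper closes by asking, among other things, whether this leads to a fast second-order method.

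The graph of $\Omega$ is described by one copy of the shared constraints for each player. One may therefore hope that regularity of $X$ alone is enough, as it is for the fixed point mapping that characterizes normalized equilibria [9]. We show that this is true for two players and false for three. All results assume that costs and constraints are $C^2$ and convex in the whole vector of variables, and that $X$ satisfies the linear independence constraint qualification (LICQ). The parameter $\alpha>0$ is arbitrary but fixed.

- For two players, $\nabla d_\alpha^*$ is $PC^1$ everywhere (Proposition 3.4).
- For one constraint with positive definite Hessian, the theorem from [8] has a converse. If an equilibrium has dual solutions, then $\nabla d_\alpha^*$ is $PC^1$ near all of them exactly when CRCQ holds at the corresponding point of the graph (Theorem 4.1). With at least three players, this fails for every compact set of this type and suitable quadratic costs. For $C^\infty$ data, however, $\nabla d_\alpha^*$ is strongly semismooth at all dual solutions (Theorem 4.3).
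- There is a three-player game on the intersection of two balls such that every $C^2$-close convex game has a dual solution near which $\nabla d_\alpha^*$ is not $PC^1$ (Theorem 5.1). Piecewise smoothness is thus not even generic.
- There is a three-player game with two strongly convex $C^\infty$ constraints for which $\nabla d_\alpha^*$ is not semismooth at the unique dual solution. The undamped Newton method has attracting cycles arbitrarily close to this solution, along which the inverse Hessians stay bounded (Theorem 5.2).

Rank conditions are the usual route to piecewise smoothness in parametric optimization [11, 12, 14]. Without them, directional derivatives of solutions are known to solve min-max problems [15, 16], and we rely on this formula. The new point is that the players produce such degenerate programs from a regular feasible set, and that they do so at solutions. Dorsch, Jongen, and Shikhman [4] found a different stable degeneracy caused by shared constraints, namely equilibria without KKT multipliers. The equilibria in our examples all have multipliers. Newton cycles for a Lipschitz equation that is not semismooth go back to Kummer [10]. Recent local analyses of GNEPs such as [2, 17] work with the KKT system instead. We know of no earlier converse to the second-order result of [8], and of no earlier counterexample to its extension to shared constraints under LICQ.

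Section 2 collects some tools and proves a semismoothness result for parametric programs. Section 3 introduces the dual gap function and derives a necessary condition for piecewise smoothness. Section 4 treats one shared constraint, and Section 5 contains the two counterexamples.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, $\delta_C$ for the indicator function of a set $C$, and $f^*$ for the conjugate of $f$. The block of a vector $x$ that belongs to player $\nu$ is $x^\nu$, and $\nabla_\nu$ is the gradient with respect to this block. The directional derivative of $F$ is $F'(y;v)$.

## 2 Preliminaries

### 2.1 Tools from Variational Analysis

A system of inequalities satisfies *LICQ* at a feasible point if its active gradients are linearly independent. It satisfies *CRCQ* there if every subfamily of these gradients has constant rank on a neighborhood of the point.

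**Definition 2.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz.*

*(a) $F$ is $PC^1$ near $\bar y$ if it is a continuous selection of finitely many $C^1$ functions on a neighborhood of $\bar y$.*

*(b) $F$ is semismooth at $\bar y$ if it is directionally differentiable near $\bar y$ and*
$$F(y)-F(\bar y)-F'(y;y-\bar y)=o(\|y-\bar y\|).$$
*It is strongly semismooth at $\bar y$ if this remainder is $O(\|y-\bar y\|^2)$.*

*(c) An extended real-valued function is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.*

Semismoothness is the property behind the local convergence of nonsmooth Newton methods [13].

**Lemma 2.2** *(a) If $F$ is $PC^1$ near $\bar y$, then $F$ is semismooth at $\bar y$, and $F'(\bar y;\cdot)$ is linear on each of finitely many polyhedral cones that cover $\mathbb R^n$.*

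*(b) A proper, closed, convex function is PLQ if and only if its conjugate is PLQ.*

*(c) The zero set of a nonnegative PLQ function is a finite union of polyhedra.*

**Proof.** For (a), see [6, Sections 4.2, 4.6, 7.4], and for (b), see [15, Theorem 11.14]. For (c), note that every zero lies in the relative interior of a face of one of the polyhedra. It is a local minimizer of the corresponding quadratic on the affine hull of this face. The quadratic is therefore nonnegative on this hull, and its zeros there form an affine set. There are only finitely many faces. □

### 2.2 A Semismoothness Result for a Parametric NLP

For a parameter $v$, consider
$$\min_u\ \Phi(u)-v^Tu\quad\text{s.t.}\quad c_j(u)\le0\quad(j=1,\dots,p).\tag{$P(v)$}$$
Throughout this subsection, $\Phi$ is strongly convex, the $c_j$ are convex, all functions are $C^2$, and there is a Slater point. Let $K$ be the sum of $\Phi$ and the indicator function of the feasible set. The solution mapping $u^*=\nabla K^*$ is Lipschitz, and the set $M$ of KKT multipliers at $u=u^*(v)$ is a nonempty polytope.

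The critical cone $C$ consists of all $w$ with $\nabla c_j(u)^Tw\le0$ for the active $j$, with equality if $\lambda_j>0$. It does not depend on the choice of $\lambda\in M$. Put
$$Q(w):=\max_{\lambda\in M}\ w^T\Big(\nabla^2\Phi(u)+\sum_j\lambda_j\nabla^2c_j(u)\Big)w+\delta_C(w).\tag{1}$$

**Lemma 2.3** *The mapping $u^*$ is directionally differentiable, and $(u^*)'(v;\cdot)=\nabla(\tfrac12Q)^*$.*

This is known, cf. [16]. By [15, Theorem 13.14], $K$ is twice epi-differentiable at $u$ for $v$ with second subderivative $Q$. By [15, Theorem 13.40], $\partial K$ then has the proto-derivative $\partial(\frac12Q)$. Passing to the Lipschitz inverse of $\partial K$ gives the lemma.

The next result allows several constraints to be tangent to each other.

**Theorem 2.4** *Let $\Phi$ and the $c_j$ be $C^\infty$, and let $\bar u=u^*(\bar v)$. Suppose that, in local $C^\infty$ coordinates $(t,s,w)$ centered at $\bar u$, the constraints active at $\bar u$ have the form*
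$$c_j=s_j\quad(j\in J),\qquad c_j=t+q_j(w)\quad(j\in D)$$
*with quadratic forms $q_j$, where $t$ is omitted if $D=\emptyset$. Then $u^*$ is strongly semismooth at $\bar v$.*

**Proof.** Let $\delta:=\|v-\bar v\|$ be small. The point $u=u^*(v)$ has coordinates $(t,s,w)=O(\delta)$. Choose a multiplier $\lambda$, so that
$$v=\nabla\Phi(u)+\sum_j\lambda_j\nabla c_j(u).$$
Multiplying by the coordinate vector fields of $t$ and $s_j$ shows that $\Lambda:=\sum_{j\in D}\lambda_j$ and $\lambda_j$ $(j\in J)$ are smooth functions of $(u,v)$. They therefore differ by $O(\delta)$ from their values $\bar\Lambda$ and $\bar\lambda_j$ at $\bar v$.

For $j\in D$, put $\bar\lambda_j:=\bar\Lambda\lambda_j/\Lambda$ if $\bar\Lambda>0$, and $\bar\lambda_j:=0$ otherwise. Since the gradients $\nabla c_j(\bar u)$, $j\in D$, coincide, $\bar\lambda$ is a multiplier for $P(\bar v)$. Moreover, $\lambda-\bar\lambda=O(\delta)$ and $\operatorname{supp}\bar\lambda\subseteq\operatorname{supp}\lambda$.

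If some $j\in D$ is active at $u$, then $t=O(\delta^2)$, and we let $u_\tau$ be the point with coordinates $(\tau^2t,\tau s,\tau w)$. Otherwise, we use $(\tau t,\tau s,\tau w)$. Put
$$\lambda_\tau:=\bar\lambda+\tau(\lambda-\bar\lambda),\qquad v_\tau:=\nabla\Phi(u_\tau)+\sum_j(\lambda_\tau)_j\nabla c_j(u_\tau).$$
For $\tau$ near $1$, the point $u_\tau$ is feasible with the same active set as $u$, and $\lambda_\tau\ge0$ has the same support as $\lambda$. Hence $u_\tau=u^*(v_\tau)$ for these $\tau$, which gives $\dot u_1=(u^*)'(v;\dot v_1)$.

On $[0,1]$, both $\lambda_\tau$ and the coordinates of $u_\tau$ have first derivatives $O(\delta)$ and second derivatives $O(\delta^2)$. So $\ddot u_\tau$ and $\ddot v_\tau$ are $O(\delta^2)$. As $(u_0,v_0)=(\bar u,\bar v)$, we obtain
$$\dot u_1=u-\bar u+O(\delta^2),\qquad \dot v_1=v-\bar v+O(\delta^2).$$
The assertion follows because $(u^*)'(v;\cdot)$ inherits the Lipschitz constant of $u^*$. □

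## 3 The Dual Gap Function for Shared Constraints

There are $N$ players. Player $\nu$ controls the block $x^\nu\in\mathbb R^{n_\nu}$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and has the cost function $\theta_\nu$. The shared set and the strategy sets are
$$X:=\{x\mid g_i(x)\le0\ (i=1,\dots,m)\},\qquad X_\nu(x^{-\nu}):=\{z^\nu\mid(z^\nu,x^{-\nu})\in X\}.$$
A point $\bar x\in X$ is an *equilibrium* if each $\bar x^\nu$ minimizes $\theta_\nu(\cdot,\bar x^{-\nu})$ over $X_\nu(\bar x^{-\nu})$.

**Assumption 3.1** *(a) The functions $\theta_\nu$ and $g_i$ are convex and $C^2$ on $\mathbb R^n$.*

*(b) The set $X$ is nonempty, and LICQ holds at each of its points.*

The graph of the strategy mapping $\Omega(x):=\prod_\nu X_\nu(x^{-\nu})$ consists of all $u=(x,z)$ with
$$g_i(z^\nu,x^{-\nu})\le0\qquad(i=1,\dots,m,\ \nu=1,\dots,N).\tag{2}$$
LICQ yields a Slater point $x$ of $X$, and then $(x,x)$ is a Slater point of (2). Section 2.2 thus applies to (2) and the strongly convex function
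$$\Phi(x,z):=\frac\alpha2\|x\|^2+\frac\alpha2\|x-z\|^2+\sum_\nu\theta_\nu(z^\nu,x^{-\nu}).$$
From now on, $K$ and $u^*$ refer to these data. The functions of [8] are
$$f_\alpha(x)=K(x,x),\qquad h_\alpha(x)=\inf_zK(x,z),\qquad d_\alpha^*=h_\alpha^*-f_\alpha^*.$$
Note that $h_\alpha^*(y)=K^*(y,0)$, so $\nabla h_\alpha^*(y)$ is the $x$-part of $u^*(y,0)$. In this setting, the known result reads as follows.

**Theorem 3.2** ([8, Lemma 4.2 and Theorem 4.4]) *Let Assumption 3.1 hold. Then $\nabla f_\alpha^*$ is $PC^1$ near every point. If (2) satisfies CRCQ at $u^*(\bar y,0)$, then $\nabla d_\alpha^*$ is $PC^1$ near $\bar y$.*

We next describe the dual solutions.

**Lemma 3.3** *Let Assumption 3.1 hold. Then $d_\alpha^*\ge0$, and $d_\alpha^*(\bar y)=0$ if and only if there are $\bar x\in X$ and $\lambda=(\lambda_i^\nu)\ge0$ with*
$$\nabla_\nu\theta_\nu(\bar x)+\sum_i\lambda_i^\nu\nabla_\nu g_i(\bar x)=0,\qquad\lambda_i^\nu g_i(\bar x)=0\qquad\text{for all }\nu,i,\tag{3}$$
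$$\bar y=\alpha\bar x+\sum_\nu\Big(\nabla\theta_\nu(\bar x)+\sum_i\lambda_i^\nu\nabla g_i(\bar x)\Big).\tag{4}$$
*In this case, $\bar x$ is an equilibrium, $u^*(\bar y,0)=(\bar x,\bar x)$, and the multiplier set $M$ consists of all $\lambda\ge0$ satisfying (3) and (4).*

**Proof.** The number $h_\alpha^*(\bar y)$ is the maximum of $\bar y^Tx-K(x,z)$ over all $(x,z)$, and $f_\alpha^*(\bar y)$ is its maximum over the diagonal. They agree exactly when the unique maximizer lies on the diagonal. At a point $(\bar x,\bar x)$, the KKT conditions of this problem are (3) and (4). Finally, (3) collects the KKT conditions of the players. □

We say that such a dual solution $\bar y$ *belongs to* $\bar x$. The case of two players is now easy.

**Proposition 3.4** *Let Assumption 3.1 hold with $N=2$. Then $\nabla d_\alpha^*$ is $PC^1$ near every point.*

**Proof.** The mapping $(x,z)\mapsto((z^1,x^2),(x^1,z^2))$ permutes the coordinates and turns (2) into the description of $X\times X$. So (2) satisfies LICQ, and Theorem 3.2 applies. □

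With three players, the first two copies of the constraints both contain $x^3$, and this product structure is lost. To detect the consequences, we evaluate (1) at a dual solution $\bar y$ belonging to $\bar x$. With $w=(\xi,\zeta)$ and $\pi_\nu:=(\zeta^\nu,\xi^{-\nu})$, we get
$$Q(\xi,\zeta)=\alpha\|\xi\|^2+\alpha\|\xi-\zeta\|^2+\max_{\lambda\in M}\sum_\nu\pi_\nu^T\Big(\nabla^2\theta_\nu(\bar x)+\sum_i\lambda_i^\nu\nabla^2g_i(\bar x)\Big)\pi_\nu+\delta_C(\xi,\zeta).\tag{5}$$

**Lemma 3.5** *Let Assumption 3.1 hold, and let $\nabla d_\alpha^*$ be $PC^1$ near a dual solution $\bar y$. Then $q(\xi):=\inf_\zeta Q(\xi,\zeta)$ is PLQ.*

**Proof.** The mapping $\nabla h_\alpha^*=\nabla d_\alpha^*+\nabla f_\alpha^*$ is $PC^1$ near $\bar y$, so its directional derivative at $\bar y$ is piecewise linear. By Lemma 2.3, this derivative is the gradient of $(\frac12Q)^*(\cdot,0)=(\frac12q)^*$. Hence $(\frac12q)^*$ is PLQ. Since $Q$ is proper, closed, and strongly convex, $q$ is proper, closed, and convex. Now apply Lemma 2.2 (b). □

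## 4 Second-Order Properties for One Shared Constraint

In this section, $m=1$, and $g:=g_1$ has a positive definite Hessian everywhere. For $\bar x\in X$, put
$$D:=\{\nu\mid g(\bar x)=0,\ \nabla_\nu g(\bar x)=0\}.$$
These are the players who can only move tangentially to the boundary of $X$. If $D\ne\emptyset$, we use the notation
$$H:=\nabla^2g(\bar x),\qquad T:=\nabla g(\bar x)^\perp,\qquad E_\nu\xi:=H_{\nu\nu}^{-1/2}(H\xi)^\nu\quad(\nu\in D).$$
Every vector supported on the blocks in $D$ lies in $T$, and the corresponding principal submatrix of $H$ is nonsingular. Therefore,
$$(E_\nu)_{\nu\in D}:T\to\prod_{\nu\in D}\mathbb R^{n_\nu}\quad\text{is surjective.}\tag{6}$$

Our first main result is a converse to Theorem 3.2.

**Theorem 4.1** *Let Assumption 3.1 hold with $m=1$ and $\nabla^2g$ positive definite. Let $\bar x$ be an equilibrium to which at least one dual solution belongs. Then the following are equivalent:*

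*(a) $|D|\le1$.*

*(b) The system (2) satisfies CRCQ at $(\bar x,\bar x)$.*

*(c) $\nabla d_\alpha^*$ is $PC^1$ near every dual solution belonging to $\bar x$.*

**Proof.** In a vanishing linear combination of the active gradients of (2), the $z^\nu$-block forces the coefficient of each $\nu\notin D$ to be zero. For $\nu\in D$, the gradient is $(\nabla g(\bar x),0)\ne0$. Hence (a) implies LICQ, and thus (b). Theorem 3.2 shows that (b) implies (c). It remains to assume $1,2\in D$ and to refute (c).

*Step 1: Computation of $q$.* In (3), the multipliers of the players outside $D$ are unique, and those of the players in $D$ are arbitrary nonnegative numbers. Each $\Lambda>0$ therefore gives a dual solution whose multiplier set can be identified with the simplex
$$\Sigma:=\Big\{\lambda\in\mathbb R^D_+\ \Big|\ \sum_\nu\lambda_\nu=\Lambda\Big\}.$$
The critical cone is given by $\xi\in T$ and, for each $\nu\notin D$, one linear equation or inequality in $(\xi,\zeta^\nu)$ with a nonzero coefficient of $\zeta^\nu$. Minimizing (5) over these $\zeta^\nu$ contributes a finite PLQ function of $\xi$.

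For $\nu\in D$, we replace the variable $\zeta^\nu$ by $\eta_\nu:=E_\nu\pi_\nu$. Completing the square gives
$$\pi_\nu^TH\pi_\nu=\xi^TH\xi+\|\eta_\nu\|^2-\|E_\nu\xi\|^2.$$
Up to a quadratic form in $\xi$, the term $\alpha\|\xi^\nu-\zeta^\nu\|^2+\pi_\nu^T\nabla^2\theta_\nu(\bar x)\pi_\nu$ equals $\eta_\nu^TP_\nu\eta_\nu-2\eta_\nu^TB_\nu\xi$, where $P_\nu$ is positive definite. If $\xi$ is supported on block $\nu$, then $B_\nu\xi=\alpha H_{\nu\nu}^{-1/2}\xi^\nu$. Hence $B_\nu$ does not vanish identically on $T$.

By the minimax theorem, we may minimize over the $\eta_\nu$ before maximizing over $\Sigma$. On $T$, the function $q$ thus differs by a finite PLQ function from
$$\psi(\xi):=\max_{\lambda\in\Sigma}\Psi(\xi,\lambda),\qquad\Psi(\xi,\lambda):=-\sum_{\nu\in D}\Big(\lambda_\nu\|E_\nu\xi\|^2+\xi^TB_\nu^T(P_\nu+\lambda_\nu I)^{-1}B_\nu\xi\Big).$$
By Lemma 3.5, it suffices to find $\Lambda$ such that $\psi$ is not PLQ. From here on, all gradients, adjoints, and open sets refer to the space $T$.

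*Step 2: Choice of $\Lambda$.* The matrices $Z_\nu(s):=(P_\nu+sI)^{-1}B_\nu$ are bounded for $s\ge0$ and tend to zero as $s\to\infty$. The function $\Psi(\xi,\cdot)$ is concave, and strictly so if all $B_\nu\xi\ne0$. Its partial derivatives are
$$R_\nu(\xi,\lambda_\nu):=\|Z_\nu(\lambda_\nu)\xi\|^2-\|E_\nu\xi\|^2.$$

By (6), the vectors $\xi\in T$ with $\|E_\nu\xi\|=1$ for all $\nu\in D$ span $T$. One of them, say $\xi_0$, therefore satisfies $B_1\xi_0\ne0$. Again by (6), the vectors $E_\nu^TE_\nu\xi_0$ are linearly independent. Hence there is $\varepsilon>0$ such that the gradients $\nabla_\xi R_\nu(\xi,\lambda_\nu)$, $\nu\in D$, are linearly independent whenever
$$\lambda\ge0,\qquad\|\xi-\xi_0\|<\varepsilon,\qquad\|Z_\nu(\lambda_\nu)\xi\|^2<\varepsilon\quad(\nu\in D).\tag{7}$$

Put $\mu(\xi):=\min_{\nu\in D}\|E_\nu\xi\|^2$. Move $\xi_0$ slightly so that $\|E_1\xi\|$ increases and the other $E_\nu\xi$ stay fixed. Around the new point there is a closed ball $U$ on which $\|\xi-\xi_0\|<\varepsilon$ and
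$$\|E_\nu\xi\|^2-\mu(\xi)<\varepsilon\quad(\nu\in D),\qquad 0<\|E_1\xi\|^2-\mu(\xi)<\|Z_1(0)\xi\|^2.\tag{8}$$

Let $\xi\in U$, and let $\lambda$ maximize $\Psi(\xi,\cdot)$ over $\Sigma$. Every index in $\operatorname{supp}\lambda$ attains $\max_\nu R_\nu$, and one of these indices has $\lambda_\nu\ge\Lambda/|D|$. Consequently,
$$-\mu(\xi)\le\max_\nu R_\nu(\xi,\lambda_\nu)\le-\mu(\xi)+o(1)\qquad(\Lambda\to\infty),$$
uniformly on $U$. For large $\Lambda$, the upper bound and (8) imply (7) and exclude $\lambda_1=0$. The lower bound and (8) exclude $\lambda_1=\Lambda$. Fix such a $\Lambda$. For every $\xi\in U$, each maximizer then satisfies (7) and has at least two positive components.

*Step 3: A rank argument.* Suppose that $\psi$ is PLQ. Then it is a quadratic polynomial on some nonempty open set $U'\subseteq U$ on which all $B_\nu\xi\ne0$. On $U'$, the maximizer $\lambda(\xi)$ is unique and hence continuous. Shrinking $U'$ around a point $\xi_*$ where its support is largest, we may assume that this support is a fixed set $F$ with $|F|\ge2$. Let $\mathcal H$ be the affine space of all $\lambda$ with $\operatorname{supp}\lambda\subseteq F$ and $\sum_\nu\lambda_\nu=\Lambda$.

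Take $\lambda\in\mathcal H$ close to $\lambda(\xi_*)$. By (7) and the implicit function theorem, the numbers $R_\nu(\xi,\lambda_\nu)$, $\nu\in F$, coincide on a nonempty submanifold of $U'$ of codimension $|F|-1$. For $\xi$ in this submanifold, $\lambda$ maximizes $\Psi(\xi,\cdot)$ over $\Sigma\cap\mathcal H$, a set that contains $\lambda(\xi)$. So the quadratic polynomial $\psi-\Psi(\cdot,\lambda)$ is nonnegative on $U'$ and vanishes on the submanifold. Its Hessian therefore has rank at most $|F|-1$.

This Hessian is a rational function of $\lambda\in\mathcal H$. Its minors of order $|F|$ vanish on an open subset of $\mathcal H$, hence wherever they are defined. Choose $d$ with $\operatorname{supp}d=F$ and $\sum_\nu d_\nu=0$. Insert $\lambda=\lambda(\xi_*)+\tau d$, divide the Hessian by $2\tau$, and let $\tau\to\infty$. This gives
$$\operatorname{rank}\sum_{\nu\in F}d_\nu E_\nu^TE_\nu\le|F|-1.$$
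By (6), however, this rank is $\sum_{\nu\in F}n_\nu\ge|F|$, a contradiction. □

The following consequence applies, for instance, to three players who share the unit ball of $\mathbb R^3$.

**Corollary 4.2** *Let $N\ge3$, let $g$ be $C^2$ with positive definite Hessian, and let $X=\{g\le0\}$ be compact with a Slater point. Then there is $\bar x\in X$ such that, for the costs $\theta_\nu(x)=\frac12\|x^\nu-\bar x^\nu\|^2$, the gradient $\nabla d_\alpha^*$ fails to be $PC^1$ near some dual solution.*

**Proof.** Let $\bar x$ maximize the last coordinate over $X$. Then $g(\bar x)=0$, and $\nabla g(\bar x)$ is a multiple of $e_n$, so $1,2\in D$. Moreover, (3) holds with $\lambda=0$. □

Although piecewise smoothness is lost, the estimate needed for Newton's method survives.

**Theorem 4.3** *Let Assumption 3.1 hold with $m=1$, $\nabla^2g$ positive definite, and $C^\infty$ data. Then $\nabla d_\alpha^*$ is strongly semismooth at every dual solution.*

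**Proof.** Let $\bar y$ belong to $\bar x$. If $g(\bar x)<0$, then $d_\alpha^*$ is $C^\infty$ near $\bar y$. So let $g(\bar x)=0$. Theorem 2.4 applies to the program defining $f_\alpha^*$, with $g$ as a coordinate. It remains to bring (2) into the required form near $(\bar x,\bar x)$.

For $\nu\in D$, let $b_\nu(x^{-\nu})$ be the minimizer of $g(\cdot,x^{-\nu})$. It exists and is smooth near $\bar x^{-\nu}$ by the implicit function theorem. Taylor's formula gives
$$g(x)=g(b_\nu,x^{-\nu})+(x^\nu-b_\nu)^TG_\nu(x)(x^\nu-b_\nu),$$
where $G_\nu$ is smooth and symmetric with $G_\nu(\bar x)=\frac12H_{\nu\nu}$. The smooth mapping $\chi_\nu:=G_\nu^{1/2}(x^\nu-b_\nu)$ vanishes at $\bar x$ and has Jacobian $E_\nu/\sqrt2$ there. Furthermore,
$$g(z^\nu,x^{-\nu})=g(x)+\|\chi_\nu(z^\nu,x^{-\nu})\|^2-\|\chi_\nu(x)\|^2\qquad(\nu\in D).\tag{9}$$

By (6), the functions $g(x)$ and $\chi_\nu(x)$, $\nu\in D$, have linearly independent differentials. This remains true after adjoining $\chi_\nu(z^\nu,x^{-\nu})$ for $\nu\in D$ and $g(z^\nu,x^{-\nu})$ for $\nu\notin D$, since each of these has a surjective derivative with respect to its own block $z^\nu$. Complete all these functions to a coordinate system. By (9), Theorem 2.4 applies with $t=g(x)$. □

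## 5 Counterexamples with Two Shared Constraints

The dual solutions in Corollary 4.2 come from special costs. With two constraints, the loss of piecewise smoothness is stable under perturbation of all data.

Let $n=5$ with $x^1=(x_1,x_2)$, $x^2=x_3$, and $x^3=(x_4,x_5)$. Consider
$$g_1(x)=\tfrac12\|x\|^2+x_1+x_3+x_4,\qquad g_2(x)=\|x\|^2+x_1+x_3+x_5,$$
$$\theta_1(x)=\theta_2(x)=\theta_3(x)=\tfrac12\|x-(2,0,2,1,1)^T\|^2+\tfrac12(x_2-x_4)^2.\tag{10}$$
The set $X$ is the intersection of two balls whose boundaries meet transversally. It lies in the interior of $B:=\{x\mid\|x\|\le4\}$.

**Theorem 5.1** *For every $\alpha>0$, there is $\varepsilon>0$ with the following property. Each game with convex $C^2$ data within distance $\varepsilon$ of (10) in $C^2(B)$ satisfies Assumption 3.1 and has a dual solution near which $\nabla d_\alpha^*$ is not $PC^1$.*

**Proof.** For small $\varepsilon$, the perturbed set $X$ is nonempty and, by convexity, contained in $B$. LICQ persists by compactness.

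*Step 1: A degenerate equilibrium.* Consider the seven equations
$$g_1(x)=g_2(x)=0,\qquad\nabla_\nu(g_2-\kappa g_1)(x)=0\quad(\nu=1,2),\qquad\nabla_1(\theta_1+\rho g_1)(x)=0$$
in the unknowns $(x,\kappa,\rho)$. For the data (10), they have the solution $(0,1,2)$. The linearized equations there are
$$\xi_1+\xi_3+\xi_4=\xi_1+\xi_3+\xi_5=0,\quad\xi_1=\xi_3=\dot\kappa,\quad\xi_2=0,\quad3\xi_1+\dot\rho=0,\quad4\xi_2=\xi_4,$$
and they have only the trivial solution. The perturbed system is $C^1$-close to the original one. It therefore has a solution $(\bar x,\kappa,\rho)$ that tends to $(0,1,2)$ as $\varepsilon\to0$.

At $\bar x$, condition (3) reduces to $\lambda_1^1+\kappa\lambda_2^1=\rho$ for player 1, and to $\lambda_1^2+\kappa\lambda_2^2=\rho'$ with $\rho'$ close to $2$ for player 2. For player 3, it has a unique solution close to $(1,1)$. Choose a solution $\bar\lambda$ whose six components tend to $1$ as $\varepsilon\to0$, and define $\bar y$ by (4).

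By LICQ, equation (4) fixes $\lambda^1+\lambda^2+\lambda^3$. Hence $M$ is the segment
$$\lambda^1=\bar\lambda^1+\tau(-\kappa,1),\qquad\lambda^2=\bar\lambda^2-\tau(-\kappa,1),\qquad\lambda^3=\bar\lambda^3,$$
where $\tau$ ranges over a compact interval $I$ with $0$ in its interior.

*Step 2: The function $q$.* Put $\Gamma:=\nabla^2(g_2-\kappa g_1)(\bar x)$ and $T:=\nabla(g_2-\kappa g_1)(\bar x)^\perp$. Since $\bar\lambda>0$, the critical cone is given by $\xi\in T$ and
$$\nabla g_1(\bar x)^T\pi_\nu=0\quad(\nu=1,2,3),\qquad\nabla g_2(\bar x)^T\pi_3=0.\tag{11}$$
These four equations have full rank with respect to $\zeta$. On the critical cone,
$$Q=Q_0+\max_{\tau\in I}\tau\Delta,\qquad\Delta(\xi,\zeta):=\pi_1^T\Gamma\pi_1-\pi_2^T\Gamma\pi_2,$$
where $Q_0$ is the positive definite form in (5) for $\lambda=\bar\lambda$.

Let $\zeta(\xi)$ be the unique minimizer of $Q_0(\xi,\cdot)$ subject to (11). It is linear in $\xi$. The term $\max_{\tau\in I}\tau\Delta$ is nonnegative and vanishes only if $\Delta=0$. Hence $q(\xi)-Q_0(\xi,\zeta(\xi))$ is nonnegative, and its zero set is
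$$\mathcal Z:=\{\xi\in T\mid\Delta(\xi,\zeta(\xi))=0\}.$$

For the data (10), we have $T=\{\xi_4=\xi_5\}$, the matrix $\Gamma$ is the identity, and
$$\zeta_1=-\xi_3-\xi_4,\qquad\zeta_2=\frac{\alpha\xi_2+\xi_4}{\alpha+5},\qquad\zeta_3=-\xi_1-\xi_4.$$
Here $\zeta_2$ minimizes $\alpha(\zeta_2-\xi_2)^2+(\zeta_2-\xi_4)^2+4\zeta_2^2$. It follows that
$$\Delta(\xi,\zeta(\xi))=2(\xi_3-\xi_1)(\xi_1+\xi_3+\xi_4)+\Big(\frac{\alpha\xi_2+\xi_4}{\alpha+5}\Big)^2-\xi_2^2.$$
This form has signature $(2,2)$ on the four-dimensional space $T$. By continuity, the same holds for the perturbed data.

Thus $\mathcal Z\setminus\{0\}$ is a three-dimensional manifold. Every convex subset of $\mathcal Z$ spans a subspace on which the form vanishes, so it has dimension at most two. Hence $\mathcal Z$ is not a finite union of polyhedra. By Lemma 2.2 (c), $q$ is not PLQ, and Lemma 3.5 completes the proof. □

The last result shows that Theorem 4.3 does not extend to two constraints, even if only semismoothness is asked for. Now let $x^1=x_1$, $x^2=x_2$, and $x^3=(x_3,x_4,x_5)$. With $b:=(1,2,2,0,0)^T$ and a function $\phi$ to be chosen, consider the costs and the two constraints
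$$\theta_\nu(x)=\tfrac12\|x^\nu\|^2,\qquad g_\pm(x)=g_0(x)\pm\big(x_5-\phi(x)\big),\quad\text{where } g_0(x):=b^Tx+\tfrac12\|x\|^2.\tag{12}$$
For $\phi=0$, the set $X$ is again an intersection of two balls. Let $S$ be the reflection that changes the sign of the fourth coordinate, and let
$$\mathcal N(y):=y-\nabla^2d_\alpha^*(y)^{-1}\nabla d_\alpha^*(y)$$
be the Newton mapping.

**Theorem 5.2** *For every $\alpha>0$ and every sufficiently small $\varepsilon>0$, there is $\phi\in C^\infty(\mathbb R^5)$ with $\|\phi\|_{C^2}\le\varepsilon$ such that (12) satisfies Assumption 3.1, both constraints are strongly convex, and the following statements hold:*

*(a) The origin is the only equilibrium and the only dual solution.*

*(b) There are points $y^k\to0$ with $Sy^k\ne y^k$ such that $d_\alpha^*$ is $C^\infty$ near $y^k$ and $Sy^k$, and its Hessians at these points have uniformly bounded inverses. Moreover,*
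$$\mathcal N(y^k)=Sy^k,\qquad\mathcal N(Sy^k)=y^k,$$
*and each of these cycles attracts an open set of starting points.*

*(c) $\nabla d_\alpha^*$ is not semismooth at the origin.*

**Proof.** We will construct $\phi$ with $\phi(0)=0$, $\nabla\phi(0)=0$, and $\phi\circ S=\phi$. For small $\varepsilon$, strong convexity and LICQ carry over from the case $\phi=0$.

*Step 1: Proof of (a).* The origin is clearly an equilibrium. At any equilibrium $x$, the Fritz John conditions of player $\nu$, with multipliers summing to one, give
$$x^\nu=-\kappa_\nu\big(b+t_\nu(e_5-\nabla\phi(x))\big)^\nu,\qquad0\le\kappa_\nu\le1,\quad|t_\nu|\le1.$$
Here $\kappa_\nu=0$ if both constraints are inactive. Using $\kappa_\nu^2\le\kappa_\nu$ and $\phi(x)=O(\varepsilon\|x\|)$, we obtain
$$g_\pm(x)\le-\tfrac12\kappa_1-2\kappa_2-\tfrac12\kappa_3+O(\varepsilon)(\kappa_1+\kappa_2+\kappa_3).$$
If some $\kappa_\nu$ were positive, both constraints would be inactive, a contradiction. So $x=0$. There, (3) forces $\lambda=0$, and (4) gives $\bar y=0$.

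*Step 2: A smooth model of $h_\alpha$.* Put $\gamma:=1+\alpha$, $\beta:=\alpha/\gamma$, and $a:=\alpha+\beta$, so that $\gamma-a=1/\gamma$. Completing the square gives
$$f_\alpha(x)=\frac\gamma2\|x\|^2+\delta_X(x),\qquad h_\alpha(x)=\frac a2\|x\|^2+\frac\gamma2\sum_\nu\operatorname{dist}^2\big(\beta x^\nu,X_\nu(x^{-\nu})\big).\tag{13}$$
For $\nu=1,2$ and $x$ near $0$, let $z_\nu(x)$ be the small root of $g_0(\cdot,x^{-\nu})$. Define
$$r_\nu(x):=\beta x_\nu-z_\nu(x),\qquad\tilde h(x):=\frac a2\|x\|^2+\frac\gamma2\big(r_1(x)^2+r_2(x)^2\big).$$
The function $\tilde h$ is smooth, independent of $\phi$, and even in each of $x_4$ and $x_5$. We have $\nabla\tilde h(0)=0$ and
$$A:=\nabla^2\tilde h(0)=aI+\gamma(l_1l_1^T+l_2l_2^T),\qquad l_\nu:=\nabla r_\nu(0)=\frac b{b_\nu}-\frac{e_\nu}\gamma.$$
The number $\gamma$ is not an eigenvalue of $A$. Otherwise, $\gamma^{-2}$ would be an eigenvalue of the Gram matrix $(l_i^Tl_j)$, whereas
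$$\det\big((l_i^Tl_j)-\gamma^{-2}I\big)=\det\begin{pmatrix}9-\frac2\gamma&\frac92-\frac5{2\gamma}\\[2pt]\frac92-\frac5{2\gamma}&\frac94-\frac2\gamma\end{pmatrix}=-\frac9{4\gamma^2}.$$
The vector $p:=(-\gamma,-\frac\gamma2,\gamma-\frac12,0,0)^T$ satisfies $b^Tp=-1$ and $l_1^Tp=l_2^Tp=0$. Hence $p$, $e_4$, and $e_5$ are eigenvectors of $A$ with eigenvalue $a$.

*Step 3: The points of the cycles.* For small $\delta>0$ and $0\le\tau\le\|p\|$, put
$$\hat x:=\delta(p+\tau e_4)+\delta^{3/2}e_3,\qquad\hat y:=\nabla\tilde h(\hat x),$$
$$w:=\hat x-S\hat y/\gamma,\qquad\omega:=\hat y-S\hat y-\nabla^2\tilde h(\hat x)w.$$
The fifth components of these four vectors vanish. With $\varrho:=a/\gamma\in(0,1)$, we have, uniformly in $\tau$ as $\delta\to0$,
$$\frac{\hat y}\delta\to a(p+\tau e_4),\qquad\frac w\delta\to(1-\varrho)p+(1+\varrho)\tau e_4,\qquad\frac\omega\delta\to a(1-\varrho)(\tau e_4-p).$$
So $w^T\omega/\delta^2$ tends to $a(1-\varrho)\big[(1+\varrho)\tau^2-(1-\varrho)\|p\|^2\big]$. This limit changes sign at its only zero $\tau_*\in(0,\|p\|)$. By the intermediate value theorem, we can choose $\tau=\tau(\delta)\to\tau_*$ such that $w^T\omega=0$.

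For small $\delta$, we then have $w_4\ne0$ and $S\hat y\neq\hat y$. Put
$$\omega'':=\omega_1\Big(e_1-\frac{w_1}{w_4}e_4\Big),\qquad\omega':=\omega-\omega''.$$
Both vectors are $O(\delta)$ and orthogonal to $w$. Moreover, $\omega'\perp e_1$ and $\omega''\perp e_2$.

*Step 4: Construction of $\phi$.* For $\nu=1,2$, let
$$\hat p_\nu:=(z_\nu(\hat x),\hat x^{-\nu})=\hat x+\big(\delta/b_\nu+o(\delta)\big)e_\nu.$$
The four points $\hat p_1,\hat p_2,S\hat p_1,S\hat p_2$ are distinct and have norms of order $\delta$. Let $\delta$ run through a sequence that tends to zero so fast that all these points are distinct. Surround them by an $S$-invariant family of disjoint closed balls that avoid the origin and shrink to it.

For the $k$th value of $\delta$, cutoff functions yield an $S$-invariant $C^\infty$ function supported in the four balls that equals
$$\epsilon_k\,\omega'^T(x-\hat x)\ \text{ near }\hat p_1,\qquad-\epsilon_k\,\omega''^T(x-\hat x)\ \text{ near }\hat p_2.$$
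Choose $\epsilon_k\in(0,1]$ so small that its $C^{k+2}$ norm is at most $2^{-k}\varepsilon$. Let $\phi$ be the sum of these functions over $k\ge1$. Then $\phi$ is $C^\infty$, has $C^2$ norm at most $\varepsilon$, and vanishes at the origin together with all its derivatives.

*Step 5: The function $d_\alpha^*$ near $\hat y$.* Fix a large $k$. Near $\hat p_\nu$, the function $x_5-\phi(x)$ coincides with the affine function $\sigma_\nu$, where
$$\sigma_1(x):=x_5-\epsilon_k\omega'^T(x-\hat x),\qquad\sigma_2(x):=x_5+\epsilon_k\omega''^T(x-\hat x).$$
Note that $\sigma_\nu$ does not depend on $x_\nu$. The common zeros of $\sigma_1$ and $\sigma_2$ form the affine space $\hat x+T_k$ with
$$T_k:=\{\omega,\ e_5-\epsilon_k\omega'\}^\perp,\qquad\text{and}\quad w\in T_k.$$

For $x$ near $\hat x$ and $z$ near $z_\nu(\hat x)$, the constraints of player $\nu\in\{1,2\}$ read $g_0(z,x^{-\nu})+|\sigma_\nu(x)|\le0$. The left-hand side has slope in $(0,3)$ with respect to $z$. So the right endpoint of the interval $X_\nu(x^{-\nu})$ is at most $z_\nu(x)-|\sigma_\nu(x)|/3$, with equality if $\sigma_\nu(x)=0$. We also have
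$$r_\nu(\hat x)=\delta^{3/2}\,l_\nu^Te_3+O(\delta^2)>0.$$
Player 3 contributes no distance term to (13) near $\hat x$, because $g_\pm(\hat x_1,\hat x_2,\beta\hat x^3)\le-\delta+o(\delta)$. Altogether, there is $\eta>0$ such that
$$h_\alpha(x)\ge\tilde h(x)+\eta\operatorname{dist}(x,\hat x+T_k)\quad\text{near }\hat x,\qquad\text{with equality on }\hat x+T_k.\tag{14}$$

For $y$ near $\hat y$, the function $\tilde h(x)-y^Tx$ has a local minimizer $x(y)$ on $\hat x+T_k$ that depends smoothly on $y$, with $x(\hat y)=\hat x$. Near $(\hat x,\hat y)$, we have $\|\nabla\tilde h(x)-y\|<\eta$. By (14), $x(y)$ is therefore a local minimizer of the convex function $h_\alpha(x)-y^Tx$, so $\nabla h_\alpha^*(y)=x(y)$. Furthermore, $g_\pm(\hat y/\gamma)=-\varrho\delta+o(\delta)<0$, so $\nabla f_\alpha^*(y)=y/\gamma$ near $\hat y$.

Hence $d_\alpha^*$ is $C^\infty$ near $\hat y$, and for every $v$,
$$\nabla^2d_\alpha^*(\hat y)v=\xi-v/\gamma,\quad\text{where $\xi\in T_k$ is determined by }\ \nabla^2\tilde h(\hat x)\xi-v\perp T_k.\tag{15}$$

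*Step 6: Proof of (b) and (c).* As $k\to\infty$, the spaces $T_k$ converge to $T_\infty:=\{\tau_*e_4-p,\ e_5\}^\perp$, which is invariant under $A$. By (15), the Hessians converge to the operator that equals $A^{-1}-I/\gamma$ on $T_\infty$ and $-I/\gamma$ on $T_\infty^\perp$. This operator is nonsingular by Step 2. So the inverse Hessians exist and are uniformly bounded for large $k$.

For $v=\hat y-S\hat y$, the solution in (15) is $\xi=w$, since $w\in T_k$ and $\omega\perp T_k$. Consequently,
$$\nabla^2d_\alpha^*(\hat y)(\hat y-S\hat y)=w-(\hat y-S\hat y)/\gamma=\hat x-\hat y/\gamma=\nabla d_\alpha^*(\hat y).\tag{16}$$
Thus $\mathcal N(\hat y)=S\hat y$. Since $d_\alpha^*\circ S=d_\alpha^*$, the same properties hold at $S\hat y$, and $\mathcal N(S\hat y)=\hat y$.

The mapping $x(\cdot)$ arises by inverting the gradient of $\tilde h$ on an affine space, and $\tilde h$ is a fixed smooth function that is strongly convex near $0$. So the third derivatives of $d_\alpha^*$ at $\hat y$ and $S\hat y$ are bounded uniformly in $k$. The Jacobian of $\mathcal N$ at these points is therefore $O(\|\nabla d_\alpha^*(\hat y)\|)=O(\delta)$, and the cycle is attracting for large $k$. Taking $y^k:=\hat y$ and dropping finitely many terms proves (b).

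Finally, $\nabla d_\alpha^*(0)=0$, and (16) gives
$$\nabla d_\alpha^*(y^k)-\nabla d_\alpha^*(0)-\nabla^2d_\alpha^*(y^k)y^k=-\nabla^2d_\alpha^*(y^k)Sy^k.$$
By (b), the norm of the right-hand side is at least a fixed positive multiple of $\|y^k\|$. This proves (c). □

The class $C^\infty$ in Theorem 5.2 cannot be replaced by the real analytic functions. For analytic data satisfying Assumption 3.1, the multipliers are locally bounded, so the KKT conditions show that $\nabla d_\alpha^*$ is subanalytic. Being Lipschitz, it is then semismooth by [1].

## 6 Final Remarks

For shared constraints under LICQ, the constant rank assumption on the graph in [8] is automatic for two players, but it cannot be dropped for three. It cannot be replaced by genericity either, nor avoided by weakening the conclusion to semismoothness. Another smooth convexification does not restore piecewise smoothness. Indeed, if the term $\frac\alpha2\|x\|^2$ in $\Phi$ is replaced by any strongly convex $C^2$ function of $x$, then Theorem 3.2 persists by [8, Theorem 2.11], and $q$ changes only by a quadratic form. Theorems 4.1 and 5.1 therefore hold with the same proofs.

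Some questions remain open. The Hessians along the cycles of Theorem 5.2 are indefinite, and the theorem concerns only the undamped Newton method. Can a safeguarded second-order method converge superlinearly on such games? Is $\nabla d_\alpha^*$ strongly semismooth at its zeros for generic $C^\infty$ data? And what is the exact analogue of Theorem 4.1 for several constraints?
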